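# Leveraging Sorted States for a Short Proof of Resilient Consensus in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with nodes of several types, or colors, can tolerate more adversaries if all compromised nodes share one color. For this setting, Ghawash and Abbas (2019) introduced RCP-C, a synchronous averaging protocol whose weights are bounded below. They showed that it achieves resilient consensus under the $F$-total malicious model exactly when the graph is $(F+1,F+1)$-robust with coloring, and that $(2F+1)$-robustness with coloring suffices under the $F$-local malicious model. Their convergence proof follows two shrinking sets of nodes through many rounds until a contradiction appears. In this paper, we give a self-contained proof of their full theorem in which convergence comes from examining a single round. We sort the normal states and prove one linear inequality for the gaps between them. Under either robustness condition and its threat model, a weighted sum of these gaps then drops in every round by at least the current disagreement.

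## 1. Introduction

Local averaging lets the agents of a network agree on a value, but one misbehaving agent can control the outcome. Resilient protocols therefore discard some extreme values before averaging, and they succeed if the graph is robust enough to carry information despite the discarding. LeBlanc et al. (2013) identified the required robustness for the W-MSR protocol. Ghawash and Abbas (2019, Theorem 4.1) extended the protocol and the theorem to colored networks in which only one color can be attacked.

The difficult part of these theorems is convergence. The natural measure of disagreement is the range of the normal states, and it can remain constant for several rounds. Both papers handle this by supposing that the largest and smallest normal states have different limits. They choose two tolerances and a late starting time, define a recursive sequence of thresholds, and follow the nodes beyond those thresholds. One must then check that the two resulting families of sets stay disjoint, that their normal parts shrink, and that one of these parts empties before the thresholds cross the limits. The Coq formalization of the uncolored case by Tekriwal et al. (2022) shows how much work these checks contain.

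In this paper, we replace the range by a quantity that cannot stall. Let $g_k$ be the largest difference between two normal states that are $k$ places apart in sorted order. Let $\Delta$ be the range, and let $\alpha$ be the lower bound on the weights. Under either sufficient condition of Ghawash and Abbas, our contributions are:

- We prove the one-round inequality $g_k(t+1)\le \alpha g_{k-1}(t)+(1-\alpha)\Delta(t)$.
- We deduce that $\sum_k\alpha^{-k}g_k$ drops by at least $\Delta(t)$ in round $t$. This proves convergence without tolerances, threshold sequences, sets tracked over time, compactness, or theorems on matrix products.
- We obtain an explicit geometric rate from the same inequality.

Several other approaches to convergence are known. For Byzantine faults, Vaidya et al. (2012) avoid arguing from distinct limits by splitting the range at its midpoint, but still propagate sets and bounds over many rounds. Tseng and Vaidya (2012) use products of stochastic matrices. Their fault domains include the family of "light" sets used below. In continuous time, Angeli and Manfredi (2019) use invariance of limit sets for a differential inclusion. The idea of weighting sorted states geometrically appears in Hendrickx and Tsitsiklis (2013), under a cut-balance assumption that discarding values can violate. Our necessity proof and our way of invoking robustness (Lemma A.2) follow LeBlanc et al. and Ghawash and Abbas, and are proved again here. The gap inequality and its Lyapunov function are, to our knowledge, new.

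Section 2 describes the model, and Section 3 recalls the robustness conditions. Section 4 gives the protocol and states the results. Section 5 discusses further properties, and Section 6 concludes. The main proof is in Appendix A.

## 2. Network Model and Problem Formulation

The network is a fixed finite undirected graph $\mathcal G(\mathcal V,\mathcal E)$. Node $i$ has neighborhood $N(i)$, closed neighborhood $N[i]=N(i)\cup\{i\}$, and state $x_i(t)\in\mathbb R$. Rounds $t=0,1,\dots$ are synchronous.

*Node types.* Every node has a color, which its neighbors know. A set is *mono-chromatic* if no two of its nodes differ in color, and *poly-chromatic* otherwise.

*Normal and adversarial nodes.* The adversarial nodes form an unknown mono-chromatic set $\mathcal A$. They are *malicious*: each chooses its state arbitrarily in every round, but reports the same state to all neighbors. The remaining nodes are *normal* and follow the protocol. Write $\mathcal N=\mathcal V\setminus\mathcal A$ and $n=|\mathcal N|\ge1$.

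*Threat models.* Fix an integer $F\ge0$. The *$F$-total* model requires $|\mathcal A|\le F$. The *$F$-local* model requires $|\mathcal A\cap N(i)|\le F$ for each node $i$.

### 2.1 Objective: Resilient Consensus

Let $m(t)$ and $M(t)$ be the smallest and largest normal states, and let $\Delta(t)=M(t)-m(t)$. *Resilient asymptotic consensus* is achieved under a threat model if the following hold for every admissible $\mathcal A$, all initial states, and all adversarial behavior:

1. *Agreement:* the normal states converge to a common limit.
2. *Safety:* the normal states stay in $[m(0),M(0)]$.

## 3. Structural Robustness with Coloring

The first two definitions are due to Ghawash and Abbas. In both, $S_1,S_2$ range over all pairs of disjoint nonempty subsets of $\mathcal V$.

**Definition 1** (*$(r,s)$-robustness with coloring*). A node $i\in S_h$ is *$r$-valid* if $N(i)\setminus S_h$ contains $r$ nodes of one color or two nodes of different colors. Let $X_h$ be the set of these nodes. The graph is *$(r,s)$-robust with coloring* if every pair satisfies at least one of the following:

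- $X_1=S_1$ or $X_2=S_2$;
- $X_1\cup X_2$ is mono-chromatic and has at least $s$ nodes;
- $X_1\cup X_2$ is poly-chromatic.

**Definition 2** (*$r$-robustness with coloring*). The graph is *$r$-robust with coloring* if for every pair there are $h\in\{1,2\}$ and $i\in S_h$ such that $N(i)\setminus S_h$ has at least $r$ nodes or at least three colors.

One further notion covers every use of colors in the proof.

**Definition 3** (*Light set*). A set is *light* if it is mono-chromatic and has at most $F$ nodes.

Subsets of light sets are light. Under both threat models, each $\mathcal A\cap N(i)$ is light. The $F$-total model says precisely that $\mathcal A$ is light.

For $r=s=F+1$, we have $X_h=\{i\in S_h: N(i)\setminus S_h\text{ is not light}\}$, and the condition in Definition 1 becomes

$$X_1=S_1,\quad\text{or}\quad X_2=S_2,\quad\text{or}\quad X_1\cup X_2\text{ is not light}. \tag{1}$$

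Two light sets together have at most $2F$ nodes and two colors. For $r=2F+1$, Definition 2 therefore provides $h$ and $i\in S_h$ such that

$$N(i)\setminus S_h\text{ is not covered by two light sets}. \tag{2}$$

## 4. Resilient Consensus Protocol with Coloring (RCP-C)

In round $t$, each normal node $i$ does the following, breaking ties arbitrarily.

1. Among the neighbors with states strictly above $x_i(t)$, it selects the $F$ highest, or all of them if there are fewer. The selected nodes that share the color of the highest selected node form $U_i(t)$. This set is empty if no node is selected.
2. It forms $L_i(t)$ symmetrically from the neighbors with states strictly below $x_i(t)$.
3. It keeps the nodes $K_i(t)=N[i]\setminus(U_i(t)\cup L_i(t))$ and sets

$$x_i(t+1)=\sum_{j\in K_i(t)}w_{ij}(t)\,x_j(t).$$

The weights in this sum add up to $1$, and each is at least a fixed $\alpha\in(0,1)$. We use two properties of the protocol.

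**(P1)** The sets $U_i(t)$ and $L_i(t)$ are light, and $i\in K_i(t)$.

**(P2)** If $c\ge x_i(t)$ and the neighbors of $i$ with states above $c$ form a light set, then $i$ keeps none of them. The same holds for the neighbors with states below $c$ when $c\le x_i(t)$.

Property (P1) is immediate. In (P2), the nodes in question are the most extreme neighbors on their side, and there are at most $F$ of them, so all are selected. They all have the color of the most extreme one, so all are discarded.

### 4.1 Analysis

**Theorem 4.1** (Ghawash and Abbas, 2019). *In the model of Section 2, let the normal nodes follow RCP-C.*

1. *Under the $F$-total malicious model, resilient asymptotic consensus is achieved if and only if $\mathcal G$ is $(F+1,F+1)$-robust with coloring.*
2. *Under the $F$-local malicious model, it is achieved if $\mathcal G$ is $(2F+1)$-robust with coloring.*

Sort the normal states as $y_1(t)\le\dots\le y_n(t)$, and define

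$$g_k(t)=\max_{1\le p\le n-k}\big(y_{p+k}(t)-y_p(t)\big)\quad(0\le k\le n-1),\qquad \Phi(t)=\sum_{k=1}^{n-1}\alpha^{-k}g_k(t).$$

These quantities are nonnegative, with $g_0=0$ and $g_{n-1}=\Delta$. Both sufficiency statements follow from the next result.

**Theorem 4.2.** *Let the normal nodes follow RCP-C, and assume either threat model of Theorem 4.1 together with its robustness condition. Then, for every $t$,*

$$g_k(t+1)\le\alpha\,g_{k-1}(t)+(1-\alpha)\Delta(t)\qquad(1\le k\le n-1), \tag{3}$$

*and consequently*

$$\Phi(t+1)\le\Phi(t)-\Delta(t). \tag{4}$$

Both theorems are proved in Appendix A.

## 5. Further Properties and an Example

The proof of Theorem 4.1 does not depend on this section.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.2, $\Delta(t+n-1)\le(1-\alpha^{n-1})\Delta(t)$ for every $t$.*

The proof is in Appendix B. The horizon $n-1$ is familiar from averaging on rooted graphs without adversaries (Charron-Bost et al., 2015).

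The proof of (3) uses only the neighborhoods in round $t$, and it does not use their symmetry. Theorem 4.2 and the sufficiency statements thus also hold for directed, time-varying graphs, with $N(i)$ the current in-neighborhood, provided that $\mathcal A$ is fixed and the hypotheses hold in every round.

To see how $\Phi$ detects progress that $\Delta$ misses, take a path on four nodes with $F=0$, equal weights on each closed neighborhood, and $\alpha=1/3$. One round sends the states $(0,0,1,1)$ to $(0,\frac13,\frac23,1)$, so the range remains $1$. However, $(g_1,g_2,g_3)$ changes from $(1,1,1)$ to $(\frac13,\frac23,1)$, and $\Phi$ falls from $39$ to $34$.

## 6. Conclusions

Under the robustness conditions of Ghawash and Abbas, convergence of RCP-C follows from one inequality comparing the sorted normal states before and after a round. That inequality serves both threat models and yields a Lyapunov function and a geometric rate. Colors enter only through light sets, so a natural next step is to try the argument on protocols designed for attacks on several colors.

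## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1 Necessity

Suppose that (1) fails for a pair $S_1,S_2$. Then $\mathcal A=X_1\cup X_2$ is light, so it is admissible in the $F$-total model. Each $S_h$ contains a normal node, and $N(i)\setminus S_h$ is light for every normal $i\in S_h$.

Start with state $0$ on $S_1$, state $1$ on $S_2$, and state $\frac12$ elsewhere, and let the adversaries hold their states. All states remain in $[0,1]$. While $S_1$ is at $0$, the neighbors of a normal $i\in S_1$ with positive states lie in the light set $N(i)\setminus S_1$. By (P2), node $i$ keeps only zeros. Hence $S_1$ stays at $0$ forever, and symmetrically $S_2$ stays at $1$. Agreement fails. ∎

### A.2 Sufficiency

Assume the hypotheses of Theorem 4.2 and fix a round $t$. We omit the argument $t$ and use a prime for time $t+1$.

**Lemma A.1.** *For every normal $i$ and every $j\in K_i$,*

$$m\ \le\ \alpha x_j+(1-\alpha)m\ \le\ x_i'\ \le\ \alpha x_j+(1-\alpha)M\ \le\ M. \tag{5}$$

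*Proof.* The neighbors of $i$ with states outside $[m,M]$ lie in the light set $\mathcal A\cap N(i)$. By (P2) with $c=M$ and $c=m$, all kept states lie in $[m,M]$. Since $w_{ij}\ge\alpha$, we can write $x_i'=\alpha x_j+(1-\alpha)z$, where $z$ is a convex combination of kept states. Both $x_j$ and $z$ lie in $[m,M]$, which gives (5). ∎

**Lemma A.2.** *If $m\le a<b\le M$, then some normal $i$ and some $j\in K_i$ satisfy $x_i\le a<x_j$ or $x_j<b\le x_i$.*

*Proof.* The sets $S_1=\{v\in\mathcal V:x_v\le a\}$ and $S_2=\{v\in\mathcal V:x_v\ge b\}$ are disjoint, and each contains a normal node.

*$F$-total model.* By (1), $X_1\cup X_2$ either includes some $S_h$ or is not contained in the light set $\mathcal A$. In both cases it contains a normal node $i$. By symmetry, let $i\in X_1$. As $N(i)\setminus S_1$ is not light, it contains some $j\notin U_i$.

*$F$-local model.* Apply (2) to the pair $S_1\cap\mathcal N$, $S_2\cap\mathcal N$. By symmetry, let the resulting node $i$ lie in $S_1\cap\mathcal N$. It has a neighbor $j\notin S_1\cap\mathcal N$ outside both light sets $U_i$ and $\mathcal A\cap N(i)$. This $j$ is normal, so $j\notin S_1$.

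In either model, $x_i\le a<x_j$ and $j\notin U_i$. Also $j\notin L_i$, because $x_j>x_i$. Hence $j\in K_i$. ∎

**Proof of Theorem 4.2.** Choose $p$ and $q=p+k$ with $g_k'=y_q'-y_p'$. Define real numbers $a,b$ by

$$y_p'=\alpha a+(1-\alpha)m,\qquad y_q'=\alpha b+(1-\alpha)M.$$

Then $g_k'=\alpha(b-a)+(1-\alpha)\Delta$, so (3) amounts to $b-a\le g_{k-1}$. We may assume that $a<b$.

Let $P$ and $Q$ be the sets of normal nodes in positions $1,\dots,p$ and $q,\dots,n$ of the sorted order at time $t+1$. By (5),

$$\text{nodes of }P\text{ keep only states}\le a,\qquad\text{nodes of }Q\text{ keep only states}\ge b. \tag{6}$$

Every node keeps its own state, so $m\le y_p\le a<b\le y_q\le M$. Take $i,j$ from Lemma A.2.

- If $x_i\le a<x_j$, then $i\notin P$ by (6). The $p+1$ nodes of $P\cup\{i\}$ have states at most $a$ at time $t$. Thus $y_{p+1}\le a$, and $b-a\le y_q-y_{p+1}\le g_{k-1}$.
- If $x_j<b\le x_i$, then $i\notin Q$ by (6). In the same way $y_{q-1}\ge b$, and $b-a\le y_{q-1}-y_p\le g_{k-1}$.

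This proves (3). Multiply it by $\alpha^{-k}$ and sum over $1\le k\le n-1$. Since $g_0=0$ and $g_{n-1}=\Delta$,

$$\Phi'\le\big(\Phi-\alpha^{1-n}\Delta\big)+\big(\alpha^{1-n}-1\big)\Delta=\Phi-\Delta. \qquad ∎$$

**Proof of sufficiency in Theorem 4.1, parts (1) and (2).** By (5), the intervals $[m(t),M(t)]$ are nested, which gives safety. By (4) and $\Phi\ge0$, their lengths satisfy $\sum_t\Delta(t)\le\Phi(0)$. The intervals therefore shrink to a point, which gives agreement. ∎

## Appendix B. Proof of Corollary 5.1

We show by induction that $g_k(t+k)\le(1-\alpha^k)\Delta(t)$ for $0\le k\le n-1$. Both sides vanish for $k=0$. For $k\ge1$, inequality (3) and the monotonicity of $\Delta$ give

$$g_k(t+k)\le\alpha(1-\alpha^{k-1})\Delta(t)+(1-\alpha)\Delta(t)=(1-\alpha^k)\Delta(t).$$

Taking $k=n-1$ proves the corollary. ∎
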